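\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\title{Sampled Block Transfers for Polytope Distance:\\
A Proved Saving in Scans and Linear Convergence\\
at the Cube Root of the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

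\begin{abstract}
The maximum-margin separator of two point sets is determined by the nearest
points of their convex hulls. Gupta computes these points with $k$ weight
transfers per scan of the data and proves that
$O(k(M/\delta)^2\log\frac1\eps)$ scans suffice, where $M$ and $\delta$ are
the diameter and the pyramidal width of the difference polytope. That bound
gets worse as $k$ grows. We introduce \emph{sampled block transfers}, a
randomised rule with the same cost per iteration. It needs
$O(\kappa/k)+\tO(\sqrt k)$ scans in expectation per constant factor of
accuracy, where $\kappa=O((M/\delta)^2)$ is an error-bound constant that the
method does not need to know. Blocks therefore save a factor $k$ over the best
bounds for single transfers, and a factor $k^2$ over Gupta's bound, until $k$
is close to $\kappa^{2/3}$. At that block size
$\tO((M/\delta)^{2/3}\log\frac1\eps)$ scans suffice, which also improves on
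the $\tO((M/\delta)\log\frac1\eps)$ of restarted accelerated gradient methods.
The result is global and assumes neither separability nor strict
complementarity. Lower bounds show that the resulting trade-off
$\kappa/k+\kappa^{1/3}$ is optimal for scan methods up to logarithms, and that
a deterministic scan method needs $\Omega((M/\delta)^2)$ scans in the worst
case whatever its block size. The constants are large, and no practical
speed-up is claimed.
\end{abstract}

\section{Introduction}

A hard-margin SVM can be trained by finding the shortest segment between the
convex hulls of the two classes \cite{bennett}. The classical step for this
problem, due to Mitchell, Demyanov and Malozemov (MDM) \cite{mdm}, scans the
scores of all points and moves weight from one point to another. It is the
pairwise Frank--Wolfe (FW) step. Its away-step and blended relatives reach
error $\eps$ in $O((M/\delta)^2\log\frac1\eps)$ scans \cite{lj,tsuji}.

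Gupta \cite{gupta} shares one scan among $k$ transfers. The main theorem of
that paper bounds the error after $t$ scans by
\begin{equation}\label{eq:old}
 h_t\le h_0\Big(1-\frac{\delta^2}{16M^2}\Big)^{(t-2)/(k+1)} .
\end{equation}
The experiments there show that blocks reduce the number of scans, but
\eqref{eq:old} allows it to grow linearly in $k$, and the saving is left
unproved. We determine, up to logarithms, how large a saving can be
guaranteed. The results are as follows.

\begin{enumerate}\setlength\itemsep{0pt}
\item \textbf{Sampled block transfers} (\S\ref{sec:alg}): transfers of a fixed
dyadic mass are drawn from a softmax of the scores at a slowly moving query
point. An iteration costs one scan, $O(k^2)$ Gram entries, at most $k$ new
columns and one cache update, as in \cite{gupta}.
\item \textbf{A linear rate that improves with $k$}
(Theorem~\ref{thm:main}): the factor $k(M/\delta)^2$ in the scan count is
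replaced by $\kappa/k+\tO(\sqrt k)$, with $\kappa=O((M/\delta)^2)$.
\item \textbf{Cube-root dependence on the condition number}
(Corollary~\ref{cor:cube}): large blocks need
$\tO((M/\delta)^{2/3}\log\frac1\eps)$ scans. To our knowledge the smallest
exponent of $M/\delta$ previously available in a dimension-free linear rate
was $1$, reached by accelerated methods that update every weight in every
step.
\item \textbf{Matching lower bounds} (Theorem~\ref{thm:lower}): neither
$\kappa/k$ nor $\kappa^{1/3}$ can be improved, and no worst-case saving is
possible without randomisation. In particular, the algorithm of \cite{gupta}
has to be changed to obtain one.
\end{enumerate}

\section{Setting}\label{sec:setting}

The classes are $V=\{v_1,\dots,v_n\}$ and $W=\{w_1,\dots,w_m\}$ in $\R^d$,
with repetitions allowed. Put $\ell=n+m$ and list the points $v_i$ and $-w_j$
as $(a_i)_{i\in I}$, where $I=I_V\sqcup I_W$. We call $I_V$ and $I_W$ the
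\emph{sides}. Let $X$ be the set of nonnegative weights on $I$ that sum to one
on each side. The problem is
\[
 \min_{x\in X}F(z(x)),\qquad z(x)=\sum_{i\in I}x_ia_i,\qquad
 F(z)=\tfrac12\norm z^2 .
\]
The image of $X$ is $Z=\conv(V)-\conv(W)$. We write $z^*$ for the point of $Z$
nearest the origin, $X^*$ for the set of optimal weights, and
$h(x)=F(z(x))-F(z^*)$. As in \eqref{eq:old}, $M>0$ is the diameter of $Z$ and
$\delta$ is the pyramidal width \cite{lj} of $\{v_i-w_j\}$.

The method is given a number $L\le2M$ that bounds both class diameters. One
choice is twice the largest distance from a starting vertex to a point of its
own class. The notation $\tO$ hides powers of $\log(k\ell)$ only.

\paragraph{Condition number.} The mass that must be moved to turn $x$ into
$x'$ is $\dist(x,x')=\frac12\norm{x-x'}_1\le2$. Let $\kappa$ be the least
number $\ge1$ such that
\begin{equation}\label{eq:kappa}
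 L^2\dist(x,X^*)^2\le2\kappa\,h(x)\qquad\text{for all }x\in X .
\end{equation}
Lemma~\ref{lem:kappa} shows that $\kappa\le16(M/\delta)^2$ on every instance.

\paragraph{Scans.} The \emph{scores} of a vector $y$ are the numbers
$\ip y{a_i}$, $i\in I$. The \emph{column} of a point is its own score array.
A \emph{$k$-scan method} is given $n$, $m$, $L$, the norms of all points and a
starting vertex pair, whose two points are \emph{open}. Each iteration begins
with a scan, in which the method may read the columns of all open points. It
then opens at most $k$ further points, one at a time, and sees only inner
products between open points. It ends with weights in $X$ that are supported
on open points. The algorithm behind \eqref{eq:old} is a deterministic
$k$-scan method. Our lower bounds allow unlimited computation in this model,
while our algorithm does the same order of work per iteration as Gupta's.

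\section{Sampled block transfers}\label{sec:alg}

The following parameters depend only on $k$ and $\ell$:
\[
 \eta=\frac1{500k\ell},\quad B=2\ln\frac1\eta,\quad \Lambda=1+\ln k,\quad
 T=\big\lceil12\sqrt k\,\Lambda B\big\rceil,\quad N=kT,\quad
 \lambda_j=2-\frac{\ln j}\Lambda .
\]
Thus $T=\tO(\sqrt k)$. For a transfer mass $\gamma$ we define a temperature
$\mu$ and a unit of gain $U$ by
\[
 \mu=T\gamma L^2/B,\qquad U=N\gamma^2L^2=k\gamma\mu B .
\]

\paragraph{Moves.} Given a support $S\subseteq I$, a \emph{move} $\omega$ is
either \emph{idle}, with $b_\omega=0$, or a pair $(u,r)$, with
$b_\omega=a_u-a_r$. The donor $u$ belongs to $S$, and the receiver $r$ is any
index on the same side, possibly $u$ itself. Always $\norm{b_\omega}\le L$.
For a query point $y$ put
\[
 Q_S(y)=1+\eta^2\sum_{(u,r)}e^{\ip y{a_u-a_r}/\mu},\qquad
 \Psi_S(y)=\mu\ln Q_S(y)\ge0 .
\]
The law $\pi_{S,y}$ gives each move a probability proportional to its term in
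$Q_S(y)$, the term $1$ belonging to the idle move. The function $\Psi_S$ is a
smoothed version of the amount by which the largest pairwise score gap exceeds
$\mu B$.

\begin{algorithm}[t]
\caption{One epoch, from weights $x\in X$ that are multiples of $\gamma$}
\label{alg:epoch}
\DontPrintSemicolon
$w\gets0$;\quad $x^{\rm best}\gets x$\;
\For{phase $t=1,\dots,T$}{
  $z_0\gets z(x)$\;
  \For{$j=1,\dots,k$}{
    $y_j\gets w+z_0+\frac1j\sum_{i=1}^j\lambda_i(z_{i-1}-z_0)$
      \tcp*{query point}
    draw a move $\omega_j$ from $\pi_{\supp x,\,y_j}$\;
    \lIf{$\omega_j=(u,r)$}{$x_u\gets x_u-\gamma$, $x_r\gets x_r+\gamma$}
    $z_j\gets z(x)$\;
  }
  $w\gets y_k$\;
  \lIf{$F(z_k)<F(z(x^{\rm best}))$}{$x^{\rm best}\gets x$}
}
\Return $x^{\rm best}$\;
\end{algorithm}

\paragraph{Epochs and stages.} Algorithm~\ref{alg:epoch} is one \emph{epoch}.
Its \emph{gain} $g\ge0$ is the decrease of $h$ from its input to its output.
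The full method first replaces the starting point $z$ by a pair $v_i-w_j$
minimising $\ip z{v_i-w_j}$, which takes at most two scans. It then runs
\emph{stages} $s=0,1,2,\dots$ with $\gamma=2^{-s}$. A stage chains epochs,
each starting from the output of the one before. It ends after its $i$-th
epoch as soon as
\begin{equation}\label{eq:stop}
 g_1+\dots+g_i<(i-48)\,U .
\end{equation}
All weights remain multiples of the current $\gamma$. Every donor can
therefore pay in full, so no transfer is clipped and no drop steps have to be
counted.

\paragraph{Blocks.} The draws are grouped into \emph{blocks}, one block per
scan. The scan computes the scores of the current query point $\hat y$. To
draw from $\pi_{S,y}$ at a later query point $y$ with
$\norm{y-\hat y}\le\mu/(2L)$, propose $\omega$ from $\pi_{S,\hat y}$ and accept
it with probability
\begin{equation}\label{eq:accept}
 \exp\big(\ip{y-\hat y}{b_\omega}/\mu-\tfrac12\big)\in[1/e,1],
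\end{equation}
repeating until a proposal is accepted. A block ends, and a new scan is made,
when
\begin{enumerate}\setlength\itemsep{0pt}
\item[(i)] the phase ends, or
\item[(ii)] the block has made $k$ proposals, or
\item[(iii)] the query point leaves the ball of radius $\mu/(2L)$ about
$\hat y$.
\end{enumerate}
An unfinished draw continues in the next block. Whatever $\hat y$ is, an
accepted proposal has law exactly $\pi_{S,y}$. Hence the division into blocks
has no effect on the law of the iterates. Appendix~\ref{app:impl} verifies the
cost of a block.

\section{Analysis}\label{sec:analysis}

The proofs are collected in Appendix~\ref{app:proofs}.

\begin{lemma}[Size of $\kappa$]\label{lem:kappa}
\textup{(a)} $\kappa\le4(L/\delta)^2\le16(M/\delta)^2$.
\textup{(b)} If $\norm{z(x)-z(x')}^2\ge\zeta\norm{x-x'}_2^2$ on $X$ for some
$\zeta>0$, and the optimum has $n^*$ nonzero weights, then
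$\kappa\le L^2n^*/\zeta$.
\end{lemma}

Individual transfers may increase $F$. What is nearly monotone is the
\emph{energy}
\[
 \En(x,w)=F(z(x))+k\gamma\,\Psi_{\supp x}(w).
\]
Within a phase write $\Delta_j=z_j-z_0$, and define the \emph{movement} $R$ of
the phase by
\[
 R^2=\norm{\Delta_k}^2+\sum_{j=1}^k\frac{\norm{\Delta_{j-1}}^2}j .
\]

\begin{lemma}[Energy loss in a phase]\label{lem:phase}
A phase that starts at $(x,w)$ and ends at $(x^+,w^+)$ satisfies
\[
 \E\Big[\En(x^+,w^+)+\frac{R^2}{2\Lambda}\Big]\le\En(x,w)+\frac{9U}{8T}.
\]
\end{lemma}

The term $R^2$ is used twice. It shows that $w^+-w$ is close to the iterate,
which leads to progress. It also limits the distance travelled by the query
point, and hence the number of blocks that end by rule (iii).

\begin{lemma}[Gain and cost of an epoch]\label{lem:epoch}
Let an epoch start at $x$, and let
$\Gamma=h(x)-\min\{h(x'):x'\in X,\ \dist(x,x')\le N\gamma\}$. Then
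$0\le g\le\Gamma$, and
\[
 \E g\ge\frac\Gamma4-\frac{3U}2,\qquad
 \E[\text{number of scans}]\le T\Big(5+\frac{\E g}{2U}\Big).
\]
\end{lemma}

So when $\Gamma$ is large against $U$, an epoch obtains a constant fraction of
the best gain available from moving mass $N\gamma$.

\begin{theorem}[Global linear convergence with a saving in scans]
\label{thm:main}
Run sampled block transfers on any instance, with any $k\ge1$ and from any
vertex pair. Let $h_s$ be the error at the start of stage $s$. For every
$s\ge0$,
\[
 \E[\text{scans in stage }s]\le\frac{8000\,\kappa}k+600\,T,\qquad
 \E h_{s+1}\le(360\kappa+15N)\,L^2\,4^{-s}.
\]
For $0<\eps\le L^2$, the expected number of scans until $h\le\eps$ is
\begin{equation}\label{eq:main}
 O\Big(\frac\kappa k\,\ln\Big(1+\frac{L^2}{\kappa\eps}\Big)
 +T\,\ln\frac{NL^2}\eps\Big),
\end{equation}
with an absolute implied constant.
\end{theorem}

The first term of \eqref{eq:main} contains no logarithm of $k$ or $\ell$, and
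it never exceeds $L^2/(k\eps)$. It dominates when $\eps\le L^2/\kappa$ and
$k\le\kappa^{2/3}/\operatorname{polylog}(\kappa\ell)$. In that range the
method computes $O(\kappa\ln(2L^2/\eps))$ columns in expectation. The factor
$k$ in scans is thus saved without increasing the order of the column bound of
single-transfer methods.

\begin{corollary}[Cube-root rate]\label{cor:cube}
For every $k$ there is a $k$-scan method, using neither $\kappa$, $\delta$ nor
$\eps$, that reaches $h\le\eps$ for each $0<\eps\le L^2$ in an expected
\[
 \tO\Big(\Big(\frac\kappa k+\kappa^{1/3}\Big)\ln\frac{2L^2}\eps\Big)
\]
scans. For $k\ge\kappa^{2/3}$ this is
$\tO\big((M/\delta)^{2/3}\ln(2L^2/\eps)\big)$.
\end{corollary}

\paragraph{SVM training.} The $L_2$ soft margin with parameter $C$ is the
polytope distance problem for the kernel matrix $K+I/C$ (see \cite{gupta}).
For a Gaussian kernel we may take $L^2=2+2/C$ and $\zeta=1/C$; the proofs use
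$L\le2M$ only to compare $\kappa$ with $M/\delta$. Then
$\kappa\le2(C+1)n^*$, where $n^*$ is the number of support vectors. With large
blocks, $\tO(((C+1)n^*)^{1/3}\ln(2L^2/\eps))$ scans therefore suffice on every
data set.

\paragraph{Explicit features.} If the points are stored as vectors, no columns
are needed. A scan is one product with the data matrix, and a proposal costs
$O(d+\log\ell)$. With $k$ of order $\kappa^{2/3}$ the expected running time is
$\tO\big((\ell d\,\kappa^{1/3}+d\,\kappa)\ln(2L^2/\eps)\big)$.

\section{Lower bounds}\label{sec:lower}

\begin{theorem}[Limits of scan methods]\label{thm:lower}
Fix integers $k,\nu\ge1$ and a $k$-scan method. In each instance below $L=M$.
\begin{enumerate}\setlength\itemsep{0pt}
\item[\textup{(a)}] If the method is deterministic, there is an instance with
$\kappa\le(M/\delta)^2=\nu$ and $\ell=O(k\nu)$ on which it needs at least
$\nu$ scans to reach $h<L^2/(8\nu)$.
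\item[\textup{(b)}] There is an instance with $\kappa\le(M/\delta)^2=\nu$ and
$\ell=2\nu+1$ on which every run needs at least $\nu/k$ scans to reach
$h<L^2/(8\nu)$.
\item[\textup{(c)}] There is an instance with $\kappa\le27\nu^3$ and
$\ell=O(k\nu^2)$ on which the method needs at least $\nu/2$ scans in
expectation to reach $h<L^2/(300\nu^3)$.
\end{enumerate}
\end{theorem}

Consider instances with $\kappa\le\bar\kappa$ and $\ell=O(k\bar\kappa)$, and
let $\eps$ be a small constant times $L^2/\bar\kappa$. Parts (b) and (c) and
Corollary~\ref{cor:cube} show that the worst-case scan complexity of
randomised methods is $\bar\kappa/k+\bar\kappa^{1/3}$, up to logarithms. By
part (a) deterministic methods need $\Omega(\bar\kappa)$ scans for every $k$.
This covers every deterministic top-$k$ rule, even one that optimises exactly
over all open points.

\section{Related work}\label{sec:related}

Table~\ref{tab:rates} lists the global linear rates closest to ours. The
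nearest work in technique is ball acceleration for softmax objectives
\cite{ball,inside,asi,ballgame,kos2}. It reaches an additive error $\eps$ in
the margin with $\tO(\eps^{-2/3})$ passes, up to logarithms of $1/\eps$, which
is a sublinear rate. The nearest in the form of its bound is \cite{loginov},
whose cube root is taken of a larger condition number that is always at least
$\ell$. Appendix~\ref{app:related} gives the details and the origin of each
ingredient.

\begin{table}[h]\centering\small
\caption{Scans, or full gradient evaluations, per constant factor of accuracy.
Here $\kappa=O((M/\delta)^2)$, and $\kappa_1\ge\ell$ is defined in
Appendix~\ref{app:related}.}\label{tab:rates}
\smallskip
\begin{tabular}{lll}\toprule
method & scans & new columns per scan\\\midrule
guarded block transfers \cite{gupta} & $O(k(M/\delta)^2)$ & $k$\\
away-step and blended pairwise FW \cite{lj,tsuji} & $O((M/\delta)^2)$ & $O(1)$\\
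restarted acceleration in $\ell_1$ geometry \cite{nesterov05,roulet}
 & $O(\sqrt{\kappa\log\ell})$ & all\\
restarted Steiner-point level method \cite{loginov}
 & $\kappa_1^{1/3}$ up to logarithms & all\\\midrule
Theorem~\ref{thm:main} & $O(\kappa/k)+\tO(\sqrt k)$ & $k$\\
Corollary~\ref{cor:cube} & $\tO(\kappa/k+\kappa^{1/3})$ & $k$\\
\bottomrule\end{tabular}
\end{table}

\section{Conclusion}

A block of $k$ sampled transfers is provably worth a constant fraction of $k$
single scans, until $k$ approaches $\kappa^{2/3}$. Beyond that point about
$\kappa^{1/3}$ scans are necessary and sufficient, and deterministic blocks
admit no such guarantee.

The result has several limits. The bounds hold in expectation and in exact
arithmetic. The constants are large, so \eqref{eq:old} remains the better
numerical bound for small $k$ or moderate condition numbers, and we have run
no experiments. With cached kernel columns the saving is in scans and not in
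total arithmetic, because the cache update grows with $k$. The lower bounds
concern one accuracy and do not show that the factor $\ln(1/\eps)$ is needed.

\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Conventions.} Expectations in a phase or an epoch are conditional
on its starting state. We use $\sum_{j\le k}1/j\le\Lambda\le2\sqrt k$. It
follows from the definition of $T$ that
\begin{equation}\label{eq:T}
 T\le25kB,\qquad T\ge8\sqrt{2k}\,\Lambda B,\qquad T\ge\tfrac52\Lambda .
\end{equation}
The function $\Psi_S(y)$ depends on $y$ only through its scores. For any array
$c\in\R^I$ write
\[
 \Psi_S[c]=\mu\ln\Big(1+\eta^2\sum_{J\in\{I_V,I_W\}}A_J^+A_J^-\Big),\qquad
 A_J^+=\sum_{u\in S\cap J}e^{c_u/\mu},\quad A_J^-=\sum_{r\in J}e^{-c_r/\mu}.
\]
This is convex in $c$ and nondecreasing in $S$. Let $\chi_\omega\in\R^I$ be
$e_u-e_r$ for $\omega=(u,r)$ and zero for the idle move. The gradient of
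$\Psi_S[\cdot]$ at the scores of $y$ is the mean of $\chi_\omega$ under
$\pi_{S,y}$, and $\nabla\Psi_S(y)$ is the mean of $b_\omega$.

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
(a) For a side $J$ let
$G_J(x)=\max_{u\in J\cap\supp x,\ r\in J}\ip{z(x)}{a_u-a_r}$. We use the
geometric strong convexity inequality of Lacoste-Julien and Jaggi \cite{lj},
in the form recorded in \cite[Appendix~A]{gupta}:
\[
 G_{I_V}(x)+G_{I_W}(x)\ge\delta\sqrt{2h(x)}\qquad\text{for all }x\in X .
\]
Fix $x$ and $0<\sigma<\delta/2$, and let $x'$ minimise
$\sqrt{2h(x')}+\sigma\dist(x,x')$ over $X$. Suppose $h(x')>0$. Then some side
has $G_J(x')\ge\frac\delta2\sqrt{2h(x')}$. Moving a small mass along the
maximising pair decreases $\sqrt{2h}$ at rate at least $\delta/2$ and
increases the distance term at rate at most $\sigma$, a contradiction. So
$x'\in X^*$, and comparison with $x$ gives
$\sigma\dist(x,X^*)\le\sqrt{2h(x)}$. Letting $\sigma\to\delta/2$ proves
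\eqref{eq:kappa} with the constant $4(L/\delta)^2$. This constant is at least
$1$ because $\delta\le M\le2L$.

(b) Let $x^*$ be the optimum. Optimality gives
$2h(x)\ge\norm{z(x)-z^*}^2\ge\zeta\norm{x-x^*}_2^2$. Also
\[
 \dist(x,x^*)=\sum_{i\in\supp x^*}(x_i^*-x_i)_+\le\sqrt{n^*}\,\norm{x-x^*}_2 .
\]
So \eqref{eq:kappa} holds with the constant $L^2n^*/\zeta$. This is at least
$1$, since two vertices of $X$ that differ on one side give $2\zeta\le L^2$.
\end{proof}

The next lemma controls the dependence of $\Psi_S$ on the support, which
changes during a phase.

\begin{lemma}[The smoothed gap]\label{lem:psi}
\textup{(a)} For $x,x'\in X$ and any $y$,
\[
 \ip y{z(x)-z(x')}\le\dist(x,x')\,\big(\Psi_{\supp x}(y)+\mu B\big).
\]
\textup{(b)} If a move drawn from $\pi_{S,y}$ changes the support from $S$ to
$S'$, then $\E\Psi_{S'}(y)\le\Psi_S(y)+\mu\ell\eta^2$.

\noindent\textup{(c)} For every support $S$ and every $c\in\R^I$ there is an
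array $\tilde c\le c$, equal to $c$ on $S$, with
$\Psi_I[\tilde c]\le\Psi_S[c]+2\mu\ell\eta$.
\end{lemma}
\begin{proof}
(a) The difference $x-x'$ is a nonnegative combination of vectors
$\chi_{(u,r)}$ with $u\in S=\supp x$, and the coefficients sum to
$\dist(x,x')$. Each such pair satisfies
$\eta^2e^{\ip y{a_u-a_r}/\mu}\le Q_S(y)$, that is,
$\ip y{a_u-a_r}\le\Psi_S(y)+\mu B$.

(b) Let $c$ be the scores of $y$. An index $r\in J$ is the receiver with
probability at most $e^{-c_r/\mu}/A_J^-$. Adding it to $S$ increases $Q_S(y)$
by at most $\eta^2e^{c_r/\mu}A_J^-$, and removing a donor decreases $Q_S(y)$.
So the positive part of the change has mean at most $\ell\eta^2$. Since
$Q_S(y)\ge1$, the same bound holds for its logarithm.

(c) Form $A_J^\pm$ from $S$ and $c$. They are positive because $S$ meets both
sides. Define $\tau_J$ by $e^{\tau_J/\mu}=(A_J^+/A_J^-)^{1/2}$. Set
$\tilde c_i=\min(c_i,\tau_J)$ for $i\in J\setminus S$, and $\tilde c_i=c_i$ on
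$S$. Then
\[
 \sum_{u\in J}e^{\tilde c_u/\mu}\sum_{r\in J}e^{-\tilde c_r/\mu}
 \le\big(A_J^++|J|e^{\tau_J/\mu}\big)\big(A_J^-+|J|e^{-\tau_J/\mu}\big)
 =\Big(\sqrt{A_J^+A_J^-}+|J|\Big)^2 .
\]
Put $Q=e^{\Psi_S[c]/\mu}\ge1$. The triangle inequality in $\R^3$ gives
$e^{\Psi_I[\tilde c]/\mu}\le(\sqrt Q+\ell\eta)^2\le Q(1+\ell\eta)^2$. Taking
logarithms proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Let $S_j$ be the support after $j$ moves, and abbreviate
\[
 b_j=b_{\omega_j},\quad\chi_j=\chi_{\omega_j},\quad
 \psi_j=\Psi_{S_{j-1}}(y_j),\quad p_j=w+z_0+\lambda_j\Delta_{j-1}.
\]
Then $\Delta_j-\Delta_{j-1}=-\gamma b_j$, and $y_j$ is the average of
$p_1,\dots,p_j$. The quantities $S_{j-1}$, $p_j$ and $y_j$ are determined
before move $j$. Given the earlier moves, $b_j$ has mean
$\nabla\Psi_{S_{j-1}}(y_j)$.

\emph{Step 1: the last query point.} For $j\ge2$ we have
$(j-1)(y_j-y_{j-1})=p_j-y_j$. Convexity of $\Psi_{S_{j-1}}$ therefore gives
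\[
 j\psi_j\le(j-1)\Psi_{S_{j-1}}(y_{j-1})+\psi_j
 +\ip{\nabla\Psi_{S_{j-1}}(y_j)}{p_j-y_j}.
\]
For $j=1$ this holds without the first term on the right, since $p_1=y_1$. By
Lemma~\ref{lem:psi}(b), $\E\Psi_{S_j}(y_j)\le\E\psi_j+\mu\ell\eta^2$. Taking
expectations and summing over $j$,
\begin{equation}\label{eq:step1}
 k\,\E\Psi_{S_k}(y_k)\le\E\sum_{j=1}^k\big(\psi_j+\ip{b_j}{p_j-y_j}\big)
 +k^2\mu\ell\eta^2 .
\end{equation}

\emph{Step 2: comparison with $w$.} Let $c$ be the scores of $w$, and take
$\tilde c$ from Lemma~\ref{lem:psi}(c) with $S=S_0$. Both arrays are fixed at
the start of the phase. The vector $\sum_j\chi_j=(x-x^+)/\gamma$ is
nonpositive outside $S_0$, while $c-\tilde c$ is nonnegative and vanishes on
$S_0$. Hence, on every sample path,
\[
 \sum_j\ip{b_j}w=\sum_j\ip{\chi_j}c\le\sum_j\ip{\chi_j}{\tilde c}.
\]
By convexity in the score array, the conditional mean of
$\psi_j+\ip{\chi_j}{\tilde c}-\ip{b_j}{y_j}$ is at most
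$\Psi_{S_{j-1}}[\tilde c]\le\Psi_I[\tilde c]$. Therefore
\begin{equation}\label{eq:step2}
 \E\sum_{j=1}^k\big(\psi_j+\ip{b_j}{w-y_j}\big)
 \le k\Psi_{S_0}(w)+2k\mu\ell\eta .
\end{equation}

\emph{Step 3: the remaining sum.} Expanding
$\norm{\Delta_j}^2=\norm{\Delta_{j-1}-\gamma b_j}^2$ gives
\[
 \gamma\sum_j\ip{b_j}{p_j-w}=-\ip{z_0}{\Delta_k}
 -\frac12\sum_j\lambda_j\big(\norm{\Delta_j}^2-\norm{\Delta_{j-1}}^2\big)
 +\frac{\gamma^2}2\sum_j\lambda_j\norm{b_j}^2 .
\]
As $\lambda_j\le2$, the last term is at most $k\gamma^2L^2=U/T$. We also have
$\lambda_k=1+1/\Lambda$, $\lambda_{j-1}-\lambda_j\ge1/(j\Lambda)$ and
$\Delta_0=0$. Summation by parts yields
\[
 \sum_j\lambda_j\big(\norm{\Delta_j}^2-\norm{\Delta_{j-1}}^2\big)
 =\lambda_k\norm{\Delta_k}^2
 +\sum_{j=2}^k(\lambda_{j-1}-\lambda_j)\norm{\Delta_{j-1}}^2
 \ge\norm{\Delta_k}^2+\frac{R^2}\Lambda .
\]
Since $F(z_k)-F(z_0)=\ip{z_0}{\Delta_k}+\frac12\norm{\Delta_k}^2$, we obtain
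\begin{equation}\label{eq:step3}
 \gamma\sum_j\ip{b_j}{p_j-w}\le F(z_0)-F(z_k)-\frac{R^2}{2\Lambda}+\frac UT .
\end{equation}

Multiply \eqref{eq:step1} by $\gamma$, split $p_j-y_j=(w-y_j)+(p_j-w)$, and
insert \eqref{eq:step2} and \eqref{eq:step3}. As $w^+=y_k$, the result is
\[
 \E\Big[\En(x^+,w^+)+\frac{R^2}{2\Lambda}\Big]
 \le\En(x,w)+\frac UT+k\gamma\mu\,\ell\eta\,(2+k\eta).
\]
By \eqref{eq:T}, $k\gamma\mu=U/B\le25kU/T$. The last term is thus at most
$\frac{2+k\eta}{20}\cdot\frac UT\le\frac U{8T}$.
\end{proof}

\begin{lemma}[Motion of the query point]\label{lem:motion}
In every phase,
\[
 \norm{w^+-w-z_k}^2\le5R^2,\qquad
 \sum_{j=2}^k\norm{y_j-y_{j-1}}\le4\sqrt\Lambda\,R .
\]
\end{lemma}
\begin{proof}
Let $\varrho^2=\sum_j\norm{\Delta_{j-1}}^2/j$, so that
$R^2=\norm{\Delta_k}^2+\varrho^2$. We have
$w^+-w-z_k=\frac1k\sum_j\lambda_j\Delta_{j-1}-\Delta_k$. By Cauchy--Schwarz,
$\sum_j\norm{\Delta_{j-1}}\le k\varrho$. So the norm of this vector is at most
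$2\varrho+\norm{\Delta_k}\le\sqrt5R$.

The coefficient of $\lambda_i\Delta_{i-1}$ in $y_j$ is $0$ for $j<i$ and $1/j$
for $j\ge i$. Its total variation in $j$ is at most $2/i$. The path of the
query point therefore has length at most
$4\sum_i\norm{\Delta_{i-1}}/i\le4\sqrt\Lambda\,\varrho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Let $(x^t,w^t)$ be the state after $t$ phases, $z^t=z(x^t)$, and $R_t$ the
movement of phase $t$. Put $\Phi_t=k\gamma\Psi_{\supp x^t}(w^t)\ge0$. Let
$x^\circ$ attain the minimum in the definition of $\Gamma$, and put
$z^\circ=z(x^\circ)$. Each $x^t$ lies within distance $N\gamma$ of $x^0=x$,
and the epoch returns the best of them. So $0\le g\le\Gamma$, and for every
$t$,
\[
 F(z^0)-F(z^t)\le g,\qquad F(z^t)-F(z^\circ)\ge\Gamma-g .
\]
Since $w^0=0$, we have $\Phi_0\le(U/B)\ell^2\eta^2\le U/24$. Summing
Lemma~\ref{lem:phase} gives, for $0\le t\le T$,
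\begin{equation}\label{eq:energy}
 \E\Big[\Phi_t+\frac1{2\Lambda}\sum_{i\le t}R_i^2\Big]
 \le\E g+\Big(\frac{9t}{8T}+\frac1{24}\Big)U .
\end{equation}
The coefficient of $U$ equals $7/6$ at $t=T$, and its average over $0\le t<T$
is below $2/3$.

\emph{Gain.} Put $C_t=\ip{w^t}{z^t-z^\circ}$. Then $C_0=0$ and
\[
 C_t-C_{t-1}=\ip{w^{t-1}}{z^t-z^{t-1}}+\ip{w^t-w^{t-1}}{z^t-z^\circ}.
\]
Since $\dist(x^{t-1},x^t)\le k\gamma$, Lemma~\ref{lem:psi}(a) shows that the
first term is at least $-\Phi_{t-1}-U$. Write $w^t-w^{t-1}=z^t+f_t$, where
$\norm{f_t}^2\le5R_t^2$ by Lemma~\ref{lem:motion}. The second term equals
\[
 F(z^t)-F(z^\circ)+\tfrac12\norm{z^t-z^\circ}^2+\ip{f_t}{z^t-z^\circ},
\]
which is at least $\Gamma-g-\frac52R_t^2$. On the other hand
$\dist(x^T,x^\circ)\le2N\gamma$, so Lemma~\ref{lem:psi}(a) gives
$C_T\le2T(\Phi_T+U)$. Sum over $t$, divide by $T$ and use
$5/(2T)\le1/\Lambda$:
\[
 \Gamma-g\le2\Big(\Phi_T+\frac1{2\Lambda}\sum_{t=1}^TR_t^2\Big)
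 +\frac1T\sum_{t=0}^{T-1}\Phi_t+3U .
\]
Taking expectations and applying \eqref{eq:energy},
\[
 \Gamma-\E g\le2\big(\E g+\tfrac76U\big)+\big(\E g+\tfrac23U\big)+3U
 =3\,\E g+6U ,
\]
which is the bound on the gain.

\emph{Scans.} Exactly $T$ blocks end by rule (i). By \eqref{eq:accept} the
expected number of proposals is at most $eN$, so at most $eT$ blocks end by
rule (ii) in expectation. A block that ends by rule (iii) uses a piece of the
query path of length more than $\mu/(2L)$. That piece lies inside one phase,
and different blocks use non-overlapping pieces. By Lemma~\ref{lem:motion},
Cauchy--Schwarz and \eqref{eq:energy}, the expected number of these blocks is
at most
\[
 \frac{8L\sqrt\Lambda}\mu\,\E\sum_tR_t
 \le\frac{8L\sqrt\Lambda}\mu\sqrt{2\Lambda T\big(\E g+\tfrac76U\big)}
 =8\sqrt{2k}\,\Lambda B\sqrt{\frac76+\frac{\E g}U}.
\]
The equality uses $\sqrt{TU}=T\sqrt k\,\gamma L$ and $\mu=T\gamma L^2/B$. By
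\eqref{eq:T} and $\sqrt a\le(1+a)/2$, the right side is at most
$T\big(\frac{13}{12}+\frac{\E g}{2U}\big)$. Finally $1+e+\frac{13}{12}<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
 q_s=\frac{4^sh_s}{L^2},\qquad m_s=\min\{288\kappa,\ 24\cdot2^s\},\qquad
 \bar q_s=\max\{12N,m_s\},\qquad \bar h_s=4^{-s}L^2\bar q_s .
\]
The sequence $\bar q_s$ is nondecreasing, and $\bar h_s$ decreases to zero.
The initial replacement of $z$ by $z'$ satisfies
\[
 F(z')=F(z)+\ip z{z'-z}+\tfrac12\norm{z'-z}^2
 \le F(z)+\ip z{z^*-z}+\tfrac12M^2\le F(z^*)+2L^2 .
\]
Hence $q_0\le2$. From then on $h$ never increases from one epoch to the next.

\emph{Cost of a stage.} Condition on the start of stage $s$. Its gains sum to
at most $h_s$, so by \eqref{eq:stop} it has at most $h_s/U+49$ epochs. Whether
an epoch is run is decided before it starts, so the scan bounds of
Lemma~\ref{lem:epoch} may be added. The conditional expected number of scans
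is at most
\begin{equation}\label{eq:cost}
 5T\Big(\frac{h_s}U+49\Big)+\frac{Th_s}{2U}=\frac{11}2\cdot\frac{q_s}k+245T .
\end{equation}

\emph{A stage rarely ends too early.} Suppose an epoch of stage $s$ starts at
$x$ with $h=h(x)>\bar h_s$, and put $D=\dist(x,X^*)$. Moving from $x$ towards
a nearest optimum and using convexity gives $\Gamma\ge\min\{h,N\gamma h/D\}$.
We have $h>12N\gamma^2L^2=12U$. We also have $h>288\kappa\gamma^2L^2$ or
$h>24\gamma L^2$. In the first case \eqref{eq:kappa} gives
$h/D\ge L\sqrt{h/(2\kappa)}\ge12\gamma L^2$. In the second case $D\le2$ gives
the same bound. Hence $\Gamma\ge12U$.

By Lemma~\ref{lem:epoch}, $g/\Gamma$ lies in $[0,1]$ and has mean at least
$1/8$. Convexity of the exponential and $e^{-3/4}<1/2$ now give
\[
 \E e^{-g/(16U)}\le\E e^{-3g/(4\Gamma)}\le1-\frac{1-e^{-3/4}}8
 \le\frac{15}{16}\le e^{-1/16}.
\]
Let $Y_i=\exp\big(\frac1{16}(i-(g_1+\dots+g_i)/U)\big)$ if the error after $i$
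epochs exceeds $\bar h_s$, and let $Y_i=0$ otherwise. Since $h$ is monotone,
$(Y_i)$ is a nonnegative supermartingale with $Y_0\le1$. If the stage ends
with error above $\bar h_s$, then $Y_i>e^3>20$ at that moment. Optional
stopping, with the bounded stopping time above, yields
\begin{equation}\label{eq:fail}
 \Pr\big(h_{s+1}>\bar h_s\mid\text{history before stage }s\big)\le\frac1{20}.
\end{equation}

\emph{Bounds per stage.} From \eqref{eq:fail} and $h_{s+1}\le h_s$ we get
$\E q_{s+1}\le4\bar q_s+\frac15\E q_s$. Since $q_0\le2\le5\bar q_0$, induction
gives $\E q_{s+1}\le5\bar q_s$ for all $s$. Thus
$\E h_{s+1}\le\frac54\bar h_s\le(360\kappa+15N)L^24^{-s}$. By \eqref{eq:cost},
each of the stages $s$ and $s+1$ has expected cost at most
\[
 K_s:=\frac{55}2\cdot\frac{\bar q_s}k+245T\le\frac{7920\kappa}k+575T .
\]

\emph{Time to reach $\eps$.} Let $s^*$ be the first $s$ with
$\bar h_s\le\eps$. Then $s^*\ge1$, and $s^*=O(\ln(NL^2/\eps))$ because
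$\bar h_s\le24NL^22^{-s}$. Stages $0,\dots,s^*$ cost at most
$K_0+\sum_{s<s^*}K_s$ in expectation.

For $i\ge1$, stage $s^*+i$ counts only if $h_{s^*+i}>\eps$. This requires the
event in \eqref{eq:fail} in each of the stages $s^*,\dots,s^*+i-1$. Given the
history before stage $s^*$, its probability is at most $20^{-i}$. Since
$q_{s^*+i}\le4^iq_{s^*}$, \eqref{eq:cost} shows that this stage contributes at
most $5^{-i}K_{s^*-1}$. The expected total, including the initial replacement,
is therefore at most $2+3\sum_{s<s^*}K_s$.

The indices with $\bar q_s=12N$ have $K_s=575T$. For the other $s<s^*$ we have
$\bar q_s=m_s$ and $\eps<\bar h_s\le24L^22^{-s}$. Put $\theta_s=2^s/(12\kappa)$
and $\xi=L^2/(\kappa\eps)$. Then $m_s=288\kappa\min\{1,\theta_s\}$, and these
indices satisfy $\theta_s<2\xi$. For $\theta\ge0$,
\[
 \min\{1,\theta\}\le\log_{3/2}\frac{1+2\theta}{1+\theta},
\]
because the right side is concave, increasing, and equal to the left side at
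$0$ and $1$. As $\theta_{s+1}=2\theta_s$, these bounds telescope. So the
corresponding $m_s$ sum to at most $288\kappa\log_{3/2}(1+4\xi)$, and
\[
 \sum_{s<s^*}K_s\le\frac{7920\kappa}k\log_{3/2}(1+4\xi)+575\,Ts^* .
\]
This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
Run one copy of the method for each block size $k'=1,2,4,\ldots\le k$. Give
the copies one scan each in turn, and keep the best weights found. Some $k'$
is within a factor two of $\min\{k,\kappa^{2/3}\}$, and for it
$\kappa/k'+\sqrt{k'}=O(\kappa/k+\kappa^{1/3})$. Apply \eqref{eq:main} to that
copy and multiply by the number of copies, at most $1+\log_2k$. The last claim
follows from Lemma~\ref{lem:kappa}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a) and (b) take $W=\{0\}$, and let the distinct points of $V$ be
orthonormal vectors $e_1,\dots,e_{2\nu}$. Start at $e_1$. Then $L^2=M^2=2$,
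and this simplex has pyramidal width $2/\sqrt{2\nu}$ \cite[\S3.1]{lj}. So
$(M/\delta)^2=\nu$. The optimum $z^*$ is the barycentre,
$2h(x)=\norm{z(x)-z^*}^2$, and
\[
 \dist(x,X^*)=\tfrac12\norm{z(x)-z^*}_1\le\sqrt{\nu h(x)} .
\]
Hence $\kappa\le\nu$. Weights that use at most $\nu$ distinct points of $V$
have $h\ge\frac1{2\nu}-\frac1{4\nu}=L^2/(8\nu)$.

(b) List each point once. After $t$ iterations at most $1+kt$ points of $V$
are open, so the stated accuracy requires $kt\ge\nu$.

(a) Take $n=(k+2)\nu$ and choose the points while the method runs. For
$t\le\nu-1$, declare every point opened in iteration $t$ to be $e_{t+1}$. In
each scan, report zero inner product between open and unopened points. After
$\nu-1$ iterations at least $2\nu$ points are still unopened. Assign to them
the vectors $e_i$ not used so far, each at least once. A point that was
unopened at some scan receives a vector different from all those open at that
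scan, so every answer was correct. The method is deterministic, so it repeats
this run on the completed instance. After $\nu-1$ iterations it has opened at
most $\nu$ distinct points of $V$.

(c) Put $P=2\nu$, $\Sigma=\sum_{i=1}^Pi^2\le5\nu^3$, and
$\alpha_i=(P+1-i)^2/\Sigma$ for $0\le i\le P+1$. Let $W=\{\alpha_0e_1\}$. Let
$V$ consist of the \emph{links} $e_i-e_{i+1}$, $1\le i\le P$, and of $kP^2$
\emph{decoys}. The decoys have norm $\sqrt2$ and are orthogonal to one another
and to $e_1,\dots,e_{P+1}$. Then $L^2=M^2=6$.

Weights $\alpha_1,\dots,\alpha_P$ on the links give the point
$z^*=\sum_{i=1}^{P+1}(\alpha_i-\alpha_{i-1})e_i$. Its inner product with link
$i$ is $2\alpha_i-\alpha_{i-1}-\alpha_{i+1}=-2/\Sigma$, and with each decoy it
is $0$. So these weights are optimal. The least eigenvalue of the Gram matrix
of $V$ is $4\sin^2\frac\pi{2P+2}\ge4/(P+1)^2$. The weight on $W$ is fixed, so
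the proof of Lemma~\ref{lem:kappa}(b) applies with $P$ in place of $n^*$. It
gives $\kappa\le\frac32P(P+1)^2\le27\nu^3$.

If link $\nu+1$ has weight zero, the $\nu$ coordinates $\nu+2,\dots,P+1$ of
$z-z^*$ sum to $\alpha_{\nu+1}=\nu^2/\Sigma$. In that case
\[
 h\ge\tfrac12\norm{z-z^*}^2\ge\frac{\nu^3}{2\Sigma^2}\ge\frac{L^2}{300\nu^3}.
\]

It remains to hide the links. Place link $i$ at index $\phi(i)$, where
$\phi(1)$ is the starting index and $\phi$ is otherwise a uniformly random
injection. The Gram matrix $G$ of all the points depends on $\phi$ only
through the entries $-1$ at the positions $\{\phi(i),\phi(i+1)\}$. Let $G_t$
keep these entries for $i\le t$ and replace the others by zero. Consider a
mock run in which iteration $t$ is answered from $G_t$; it halts if the method
is undefined on the answers. The indices opened in its iteration $t$ depend
only on the random choices of the method and on $\phi(1),\dots,\phi(t+1)$.
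Given these, each $\phi(i)$ with $i>t+1$ is uniform on at least $kP^2$
indices. Call the mock run \emph{lucky} if some iteration $t\le\nu-1$ opens a
link $i>t+1$. This has probability at most $\nu\cdot k\cdot P/(kP^2)=1/2$.

Suppose the mock run is not lucky. At scan $t$ only links $1,\dots,t$ can be
open, so the open columns of $G_t$ and $G$ agree. During iteration $t$ only
links $1,\dots,t+1$ can be open, so the entries between open points agree. By
induction the true run equals the mock run for $\nu-1$ iterations, and link
$\nu+1$ stays unopened. Thus at least $\nu$ scans are needed with probability
at least $1/2$. Averaging over $\phi$ gives a fixed instance with expected
cost at least $\nu/2$.
\end{proof}

\section{Implementation details}\label{app:impl}

We count real arithmetic operations, including $\exp$, $\ln$ and uniform
random numbers.

\paragraph{The scan.} Keep the coefficient array and the score array of four
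vectors: $w$, $z_0$, the current $z$ and the current query point $\hat y$.
Keep copies of these arrays for $x^{\rm best}$ as well. The inner products
among the four vectors cost $O(\ell)$. With $c$ the scores of $\hat y$, build
on each side one binary sum tree for the numbers $e^{-c_r/\mu}$ and one for
the numbers $e^{c_u/\mu}\mathbf 1\{x_u>0\}$. This also costs $O(\ell)$.

\paragraph{Inside a block.} The roots of the trees hold $A_J^\pm$. To propose
from $\pi_{S,\hat y}$, choose the idle move or a side $J$ with weights $1$ and
$\eta^2A_J^+A_J^-$. If a side is chosen, draw the donor and the receiver
independently from its trees. A draw, or a change of support, costs
$O(\log\ell)$. We have
\[
 z_j=z_{j-1}-\gamma b_j,\qquad
 jy_j=(j-1)y_{j-1}+w+z_0+\lambda_j(z_{j-1}-z_0).
\]
So throughout the block $z$ and $y$ are combinations of the four stored
vectors and at most $k$ accepted directions. A proposed direction is paired
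with these generators using the stored scores and $O(k)$ inner products
between open points. Maintain the coefficients of $z$ and $y$ and their inner
products with the generators. Then \eqref{eq:accept}, the test in rule (iii)
and $F(z)$ cost $O(k)$ per proposal. The whole block costs
$O(k^2+k\log\ell)=O(k^2+\ell)$. Donors are already open, so at most $k$ points
are opened.

\paragraph{Cache update.} After the block, the score arrays of $z$ and $y$ are
updated by two matrix--vector products with at most $2k$ columns, of which at
most $k$ are new. This is the $O(k\ell)$ update that the block step of
\cite{gupta} also performs. A new phase or epoch only copies or adds stored
arrays.

\section{Extended related work}\label{app:related}

\paragraph{Blocks and Frank--Wolfe variants.} The problem of sharing a scan
among $k$ transfers, and the cost accounting, are taken from \cite{gupta}.
The $k$FW method \cite{kfw} gains from the $k$ best atoms under sparsity and
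strict complementarity. The accelerated variants of \cite{lacg,garber25} gain
after a burn-in phase. The speed-up of mini-batch SVM solvers in \cite{takac}
depends on the spectral norm of the data. Decomposition-invariant methods
\cite{dicg,garber26} replace the pyramidal width by the sparsity or the
dimension of the optimal face. They make a constant number of oracle calls per
step, and their bounds are linear in their condition number.

\paragraph{Cube roots.} The exponent $2/3$ for acceleration with a ball oracle
is due to Carmon et al.\ \cite{ball}. It was applied to softmax objectives in
\cite{inside,asi,ballgame}. Karmarkar, O'Carroll and Sidford \cite{kos1,kos2}
approximate the maximum margin to additive error $\eps$ with $\eps^{-2/3}$
matrix--vector products, up to logarithms. These bounds are polynomial in
$1/\eps$. For a linear rate the sampling noise has to shrink with the error.
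We achieve this by sampling transfers, which makes the smoothed function
depend on a changing support. Lemma~\ref{lem:psi} and the energy argument deal
with that dependence.

Ouyang \cite{ouyang} and Loginov et al.\ \cite{loginov} obtain cubic rates on
the $\ell_1$ ball under Euclidean smoothness. With restarts, \cite{loginov}
needs $\kappa_1^{1/3}\log\frac1\eps$ gradients up to logarithms, where
$\kappa_1$ is the Euclidean smoothness constant divided by the modulus of
strong convexity in $\ell_1$. For our objective this requires a nonsingular
Gram matrix, and $\kappa_1\ge\ell$ always, as they observe. Moreover
$\kappa=O(\kappa_1)$, since each squared class diameter is at most twice the
largest Gram eigenvalue. Cutting-plane methods, most recently \cite{halbey},
converge linearly without a condition number, but their oracle counts are
polynomial in $d$ and so are not comparable with ours.

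\paragraph{Borrowed ingredients.} Dyadic step sizes that keep pairwise steps
feasible, and the argument for Lemma~\ref{lem:kappa}(b), come from Garber and
Meshi \cite{dicg}. Lemma~\ref{lem:kappa}(a) is a two-class form of the link
between pyramidal width and $\ell_1$ error bounds found by Pe\~na and
Rodr\'iguez \cite{pena}, proved here by the standard variational argument.
Sampling from exponential weights goes back to \cite{gk,chw}. Rejection
sampling from a softmax inside a small ball is from Asi et al.\ \cite{asi}.
Step~1 in the proof of Lemma~\ref{lem:phase} is Cutkosky's anytime
online-to-batch argument \cite{cutkosky}, and the update of $w$ is an inexact
form of the method of multipliers \cite{hestenes}. Charging exits from a ball
to the decrease of a potential is the principle of \cite{ball,ballgame}.
Theorem~\ref{thm:lower}(b) is the familiar sparsity bound on the simplex
\cite{gj}, included for completeness. Part (c) adapts Nesterov's tridiagonal
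example \cite{nesterov04} and hides it among many points in the manner of
\cite{inside}.

\begin{thebibliography}{99}\small\setlength\itemsep{0pt}
\bibitem{asi} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin and A.~Sidford.
Stochastic bias-reduced gradient methods. \emph{NeurIPS}, 2021.
\bibitem{bennett} K.~Bennett and E.~Bredensteiner. Duality and geometry in SVM
classifiers. \emph{ICML}, 2000.
\bibitem{ball} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T.~Lee,
A.~Sidford and K.~Tian. Acceleration with a ball optimization oracle.
\emph{NeurIPS}, 2020.
\bibitem{inside} Y.~Carmon, A.~Jambulapati, Y.~Jin and A.~Sidford. Thinking
inside the ball: near-optimal minimization of the maximal loss. \emph{COLT},
2021.
\bibitem{ballgame} Y.~Carmon, A.~Jambulapati, Y.~Jin and A.~Sidford. A whole
new ball game: a primal accelerated method for matrix games and minimizing the
maximum of smooth functions. \emph{SODA}, 2024.
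\bibitem{chw} K.~Clarkson, E.~Hazan and D.~Woodruff. Sublinear optimization
for machine learning. \emph{J.~ACM} 59, 2012.
\bibitem{cutkosky} A.~Cutkosky. Anytime online-to-batch, optimism and
acceleration. \emph{ICML}, 2019.
\bibitem{lacg} J.~Diakonikolas, A.~Carderera and S.~Pokutta. Locally
accelerated conditional gradients. \emph{AISTATS}, 2020.
\bibitem{kfw} L.~Ding, J.~Fan and M.~Udell. $k$FW: a Frank--Wolfe style
algorithm with stronger subproblem oracles. arXiv:2006.16142, 2020.
\bibitem{garber25} D.~Garber. Accelerated Frank--Wolfe algorithms:
complementarity conditions and sparsity. arXiv:2511.02821, 2025.
\bibitem{garber26} D.~Garber. Revisiting decomposition-invariant conditional
gradient methods for polytopes. arXiv:2608.01243, 2026.
\bibitem{dicg} D.~Garber and O.~Meshi. Linear-memory and
decomposition-invariant linearly convergent conditional gradient algorithm for
structured polytopes. \emph{NeurIPS}, 2016.
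\bibitem{gj} B.~G\"artner and M.~Jaggi. Coresets for polytope distance.
\emph{SoCG}, 2009.
\bibitem{gk} M.~Grigoriadis and L.~Khachiyan. A sublinear-time randomized
approximation algorithm for matrix games. \emph{Oper.\ Res.\ Lett.} 18, 1995.
\bibitem{gupta} M.~Gupta. Guarded block transfers for polytope distance:
linear convergence with explicit constants and gap-certified screening for SVM
training. arXiv:2610.15829, 2026.
\bibitem{halbey} J.~Halbey, K.~Welzel and S.~Pokutta. Logarithmic oracle
complexity for convex minimization with linear oracles. arXiv:2612.41315.
\bibitem{hestenes} M.~Hestenes. Multiplier and gradient methods.
\emph{J.~Optim.\ Theory Appl.} 4, 1969.
\bibitem{kos1} I.~Karmarkar, L.~O'Carroll and A.~Sidford. Solving matrix games
with near-optimal matvec complexity. arXiv:2601.02347, 2026.
\bibitem{kos2} I.~Karmarkar, L.~O'Carroll and A.~Sidford. Fast, parallel,
query-efficient binary classification. arXiv:2607.04062, 2026.
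\bibitem{lj} S.~Lacoste-Julien and M.~Jaggi. On the global linear convergence
of Frank--Wolfe optimization variants. \emph{NeurIPS}, 2015.
\bibitem{loginov} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa,
O.~Osmanov and D.~Dvinskikh. The complexity of convex optimization with
mismatched geometry. arXiv:2609.32910, 2026.
\bibitem{mdm} B.~Mitchell, V.~Demyanov and V.~Malozemov. Finding the point of
a polyhedron closest to the origin. \emph{SIAM J.~Control} 12, 1974.
\bibitem{nesterov04} Yu.~Nesterov. \emph{Introductory Lectures on Convex
Optimization}. Kluwer, 2004.
\bibitem{nesterov05} Yu.~Nesterov. Smooth minimization of non-smooth
functions. \emph{Math.\ Program.} 103, 2005.
\bibitem{ouyang} Y.~Ouyang. An $O(1/T^3)$ algorithm for minimizing convex
quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.
\bibitem{pena} J.~Pe\~na and D.~Rodr\'iguez. Polytope conditioning and linear
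convergence of the Frank--Wolfe algorithm. \emph{Math.\ Oper.\ Res.} 44, 2019.
\bibitem{roulet} V.~Roulet and A.~d'Aspremont. Sharpness, restart, and
acceleration. \emph{SIAM J.~Optim.} 30, 2020.
\bibitem{takac} M.~Tak\'a\v{c}, A.~Bijral, P.~Richt\'arik and N.~Srebro.
Mini-batch primal and dual methods for SVMs. \emph{ICML}, 2013.
\bibitem{tsuji} K.~Tsuji, K.~Tanaka and S.~Pokutta. Pairwise conditional
gradients without swap steps and sparser kernel herding. \emph{ICML}, 2022.
\end{thebibliography}

\end{document}
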